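# The limit of extending the convergence domain of Newton's method under the Lipschitz condition in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton's method converges to a simple solution $x^*$ of $G(x)=0$ from every distance below $2/(3l)$ when $G'(x^*)^{-1}G'$ is $l$-Lipschitz. We determine how far any method can extend this radius in real Hilbert spaces at a reasonable cost. Below $1/l$, a damped Newton method converges quadratically. The main result is that from distance $(1+\delta)/l$, $0<\delta\le1$, every method in $\mathbb R^d$ needs at least $\exp(d^{c\delta^4})$ evaluations in the worst case, once $d$ is large in terms of $\delta$. This holds for randomized methods using derivatives of all orders, on square systems that have exactly one solution and satisfy the Lipschitz condition on the whole space. Beyond $\sqrt2/l$ the cost is exponential in $d$.

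*AMS subject classification:* 65H10, 65J15, 65Y20.
*Keywords:* Newton's method, majorant condition, convergence domain, oracle complexity, exterior algebra.

## 1 Introduction

Let $E_1$ and $E_2$ be real Hilbert spaces, and let $G:E_1\to E_2$ be continuously Fréchet differentiable. We consider the equation

$$G(x)=0 \tag{1.1}$$

near a solution $x^*$ at which $M=G'(x^*)$ is invertible. The standard way of solving it is Newton's method,

$$x_{n+1}=x_n-G'(x_n)^{-1}G(x_n),\qquad n=0,1,2,\ldots. \tag{1.2}$$

The classical hypothesis in its local analysis is the affine invariant Lipschitz condition

$$\|M^{-1}(G'(x)-G'(y))\|\le l\|x-y\|. \tag{1.3}$$

The resulting radius $2/(3l)$ goes back to Rheinboldt [11] and to Traub and Woźniakowski [13]. Wang [14] and Ferreira [7] found the corresponding radii for general majorants. Argyros and George [1] enlarge the convergence domain by using a center-majorant together with a restricted majorant. Radii for imbedding methods were studied by den Heijer [5].

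These works analyze particular iterations. The study [1] suggests a more basic question: how far can the domain be extended by *any* method, and at what cost?

A natural candidate for the limit is $1/l$, the distance at which $G'$ may become singular. Singularity by itself is no obstacle, however. The derivative of $t-lt^2/2$ vanishes at $t=1/l$, yet both zeros are easy to find from that point. A proof of a barrier has to conceal every solution while respecting (1.3) at every pair of points, with almost no slack in the constant.

Exponential lower bounds are known for Brouwer fixed points [8] and for certain stationary point problems [12]. Recent lower bounds for contractions appear in [6, 9]. Those results concern other classes and do not locate a critical radius for (1.3).

**Novelty**

$(a_1)$ Under (1.3), the radius $1/l$ is the exact threshold between a cost independent of the dimension and a superpolynomial cost.

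$(a_2)$ The lower bound applies to unconstrained square systems with a unique solution, with (1.3) valid everywhere. It covers randomized methods of any order.

$(a_3)$ The same barrier therefore applies under every hypothesis implied by (1.3), including the corresponding weak majorant conditions of [1].

The hard operators agree, outside a set that is unlikely to be visited, with one fixed quadratic operator that has a constant component and hence no zero. The constant component uses up one equation, so the rest of the system is one equation short. The main work is to build an underdetermined system whose missing equation can be supplied inside the unvisited set, at almost no cost in the Lipschitz constant.

Several ingredients are borrowed. Concealing a random direction is a standard technique [3, 10]. The exterior algebra identities and the graded tensor product come from the theory of Clifford modules [2]. The splitting in Lemma 3.3 follows the idea of IMS localization [4].

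Section 2 contains the definitions and the main theorem. The auxiliary operators are studied in Section 3, and the theorem is proved in Section 4. Special cases and examples follow in Section 5, and Section 6 concludes.

## 2 Preliminaries

The space $\mathbb R^d$ carries the Euclidean norm. We write $A^T$ for the adjoint, $\preceq$ for the order on symmetric operators, and $\langle x\rangle=(1+\|x\|^2)^{1/2}$.

**Definition 2.1** Fix $x_0\in E_1$ and $l,r>0$. The class $\mathcal G(l,r)$ consists of the operators $G$, each with a solution $x^*$, such that $M=G'(x^*)$ is invertible, $\|x_0-x^*\|\le r$, and (1.3) holds for all $x,y\in E_1$. A point $x$ is an *$\varepsilon$-solution* if

$$\|M^{-1}G(x)\|\le\varepsilon/l.$$

**Definition 2.2** A *method* knows $x_0,l,r$ and the spaces. It chooses points successively, by measurable rules that may use earlier answers and random choices, and finally returns a point. One *evaluation* reveals the germ of $G$ at the chosen point. In particular, it reveals the value and all existing derivatives. Only evaluations are counted.

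**Remark 2.3** By (1.3),

$$\|M^{-1}G(x)\|\le\|x-x^*\|+\tfrac l2\|x-x^*\|^2.$$

Thus every point within $1/(11l)$ of $x^*$ is a $\frac1{10}$-solution. Lower bounds for finding such solutions also apply to approximating $x^*$.

For $lr<1$ we use the damped Newton method

$$s_0=lr,\qquad \theta_n=\frac{s_n}{2-s_n},\qquad s_{n+1}=\theta_ns_n,\qquad x_{n+1}=x_n-(1-\theta_n^2)G'(x_n)^{-1}G(x_n). \tag{2.1}$$

We can now state the main result. Item (i) is elementary and is included to show that item (ii) is sharp in the radius.

**Theorem 2.4** *There are absolute constants $c_1,c_2>0$ for which the following assertions hold.*

(i) *If $lr<1$, then (2.1) is well defined for every operator in $\mathcal G(l,r)$, and*

$$l\|x_n-x^*\|\le(lr)^{2^n},\qquad n=0,1,2,\ldots.$$

(ii) *Let $0<\delta\le1$, $lr\ge1+\delta$, and $E_1=E_2=\mathbb R^d$ with $d\ge\exp(c_1\delta^{-5})$. For every method using at most $\exp(d^{c_2\delta^4})$ evaluations, there is an operator in $\mathcal G(l,r)$ on which it returns a $\frac1{10}$-solution with probability at most $3\exp(-d^{c_2\delta^4})$. This operator is $C^\infty$, has exactly one zero, and satisfies $\|M\|\|M^{-1}\|\le c_1\delta^{-3}$.*

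(iii) *Let $lr>\sqrt2$ and $E_1=E_2=\mathbb R^d$ with $d\ge2$. There is $c>0$, depending only on $lr$, with the following property. For every method using at most $\exp(cd)$ evaluations, there is an operator in $\mathcal G(l,r)$ with exactly one zero on which it returns a $\frac1{10}$-solution with probability at most $3\exp(-cd)$.*

## 3 The properties of the auxiliary operators

Fix integers $k\ge30$ and $N\ge2$, and put $m=k^3$. The letter $e$ always denotes a unit vector of $\mathbb R^N$. It will be the concealed direction.

Let $\Lambda^j$ be the $j$th exterior power of $\mathbb R^N$ with its usual inner product. Write $\mathbf 1$ for the unit of $\Lambda^0$, and $a_u$ for exterior multiplication by $u\in\mathbb R^N$. We use the standard identities

$$a_u^2=0,\qquad a_u^Ta_u+a_ua_u^T=\|u\|^2I.$$

The operator $p_e=a_ea_e^T$ is an orthogonal projection that preserves degrees and fixes $e\in\Lambda^1$. If $e$ runs through an orthonormal basis, the sum of the $p_e$ equals $jI$ on $\Lambda^j$.

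Put $\Lambda=\Lambda^0\oplus\cdots\oplus\Lambda^k$. Define $b_u$ on $\Lambda$ by $b_u=\sqrt{k-j}\,a_u$ on $\Lambda^j$, and let $K_u=b_u-b_u^T$. Since $b_u^2=0$, we have on $\Lambda^j$

$$K_u^TK_u=(k-j)a_u^Ta_u+(k-j+1)a_ua_u^T=(k-j)\|u\|^2I+a_ua_u^T. \tag{3.1}$$

Let $Q$ be the orthogonal projection of $\Lambda$ onto $\Lambda_+=\Lambda^1\oplus\cdots\oplus\Lambda^k$. For $s\in\mathbb R$ put

$$B(s,u)=Q(sI+K_u):\Lambda\to\Lambda_+.$$

On $Y=\Lambda\oplus\Lambda_+$ define

$$D(s,u)=\begin{pmatrix}0&B(s,u)^T\\ B(s,u)&0\end{pmatrix},\qquad \sigma=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.$$

Then $D(s,u)$ is symmetric, is linear in $(s,u)$, and anticommutes with $\sigma$. Moreover, $\operatorname{tr}\sigma=1$. Operators that preserve degrees are understood to act on both summands of $Y$.

**Lemma 3.1** *Let $w=I+K_e^TK_e$, and let $v=\mathbf 1-\sqrt k\,e$, taken in the first summand of $Y$. Then:*

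(i) *$I\preceq w\preceq(k+1)I$, and $w$ commutes with $\sigma$, $p_e$ and $D(1,e)$;*

(ii) *$D(0,y)^2\preceq\|y\|^2w$ for each $y\in\mathbb R^N$;*

(iii) *$D(1,e)^2=w-vv^T$ and $vv^T\preceq\frac2k w+2kp_e$.*

**Proof** By (3.1), $w=(k+1-j)I+p_e$ in degree $j$, and $p_e=0$ in degree zero. The operator $w=I-K_e^2$ commutes with $K_e$. It also commutes with $Q$, because it preserves degrees. This gives (i).

Since $K_u$ is skew and $Q=I-\mathbf 1\mathbf 1^T$,

$$D(s,u)^2=s^2I+K_u^TK_u-(s\mathbf 1-\sqrt k\,u)(s\mathbf 1-\sqrt k\,u)^T,$$

where the last term acts on the first summand. Item (ii) follows from (3.1) and $a_ya_y^T\preceq\|y\|^2I$. The identity in (iii) is the case $(s,u)=(1,e)$.

Finally, $vv^T\preceq2\,\mathbf 1\mathbf 1^T+2k\,ee^T$, while $w\mathbf 1=(k+1)\mathbf 1$ and $p_ee=e$. This gives the inequality in (iii). ∎

The term $vv^T$ is the price of discarding one equation. We dilute it by taking a tensor power. For an operator $A$ on $Y$, let $A^{(i)}$ denote its action on the $i$th factor of $V=Y^{\otimes m}$. Define

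$$\mathcal D(s,u)=\sum_{i=1}^m\sigma^{(1)}\cdots\sigma^{(i-1)}D(s,u)^{(i)}.$$

Let $V_+$ and $V_-$ be the eigenspaces of $\sigma^{\otimes m}$ for $+1$ and $-1$. These objects do not depend on $e$. The following ones do:

$$\mathcal D_e=\mathcal D(1,e),\qquad W=\sum_iw^{(i)},\qquad \mathcal N=\sum_ip_e^{(i)},\qquad Z=\sum_i(vv^T)^{(i)}.$$

The eigenvalues of $\mathcal N$ are nonnegative integers. Write $J_n$ for the projection onto its eigenspace for $n$. An operator $A$ has *width at most $b$* if $J_{n'}AJ_n=0$ whenever $|n'-n|>b$.

**Lemma 3.2** *The following statements hold.*

(i) *$\dim V_+=\dim V_-+1$. The operators $\mathcal D(s,u)$ interchange $V_+$ and $V_-$, while $W,\mathcal N,Z$ preserve them.*

(ii) *$mI\preceq W\preceq(k+1)mI$, and $W$ commutes with $\mathcal D_e$, $\mathcal N$ and $Z$.*

(iii) *$\mathcal D(0,y)^2\preceq\|y\|^2W$, $\ \mathcal D_e^2=W-Z$, and $0\preceq Z\preceq\frac2kW+2k\mathcal N$.*

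(iv) *The operators $\mathcal D(s,u)$ and $Z$ have width at most one.*

**Proof** The difference of the dimensions is $(\operatorname{tr}\sigma)^m=1$. The rest of (i) follows because $D(s,u)$ anticommutes with $\sigma$, whereas $w,p_e,vv^T$ commute with it.

Distinct summands of $\mathcal D(s,u)$ anticommute. Hence

$$\mathcal D(s,u)^2=\sum_i\bigl(D(s,u)^2\bigr)^{(i)}.$$

Summing the statements of Lemma 3.1 over the factors gives (ii) and (iii). The commutation with $Z$ follows from $Z=W-\mathcal D_e^2$.

The $i$th summand of $\mathcal D(s,u)$ or of $Z$ commutes with every $p_e^{(i')}$, $i'\ne i$. It can therefore change the eigenvalue of $\mathcal N$ by at most one, which proves (iv). ∎

In particular,

$$\|\mathcal D_e\|\le2k^2,\qquad \|\mathcal D(0,y)\|\le2k^2\|y\|. \tag{3.2}$$

The map $\mathcal D_e:V_+\to V_-$ has no left inverse. The next lemma gives a substitute, whose error consists of a small part $\Delta$ and a part $S^2$ that vanishes on $\ker\mathcal N$.

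**Lemma 3.3** *There are a linear map $P:V_-\to V_+$ and operators $S,\Delta,L_y$ on $V_+$, with $L_y$ linear in $y\in\mathbb R^N$, such that*

$$P\,\mathcal D(1,e+y)=I-S^2-\Delta+L_y\quad\text{on }V_+. \tag{3.3}$$

*They satisfy $\|P\|\le1$, $\|S\|\le1$, $S=0$ on $\ker\mathcal N$, $\|\Delta\|\le4/k$, and*

$$\|L_y+\alpha S^2\|\le(1+10/k)\|y\|\quad\text{whenever }|\alpha|\le\|y\|. \tag{3.4}$$

**Proof** Put $\varphi(n)=\frac\pi2\min\{n/k,1\}$, and define

$$C=\cos\varphi(\mathcal N),\qquad S=\sin\varphi(\mathcal N),\qquad \Theta=W^{-1}Z,\qquad R_y=W^{-1}\mathcal D_e\mathcal D(0,y).$$

Take

$$P=C^2W^{-1}\mathcal D_e,\qquad \Delta=C^2\Theta,\qquad L_y=C^2R_y.$$

Identity (3.3) follows from $\mathcal D(1,e+y)=\mathcal D_e+\mathcal D(0,y)$ and $\mathcal D_e^2=W-Z$. The assertions about $S$ are immediate.

Lemma 3.2(iii) gives $\|W^{-1/2}\mathcal D_e\|\le1$ and $\|W^{-1/2}\mathcal D(0,y)\|\le\|y\|$. Thus $\|P\|\le1$. Since $W$ commutes with $\mathcal D_e$, we also obtain

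$$\|R_y\|=\|(W^{-1/2}\mathcal D_e)(W^{-1/2}\mathcal D(0,y))\|\le\|y\|. \tag{3.5}$$

Next, $\Theta=W^{-1/2}ZW^{-1/2}$, so Lemma 3.2(ii) and (iii) give

$$0\preceq\Theta\preceq\frac2kI+\frac{2k}{m}\mathcal N.$$

Let $J=J_0+\cdots+J_k$. The operator $C$ vanishes on the eigenspaces with $n\ge k$, and $\Theta$ has width at most one. Therefore $\Delta=C^2J\Theta J$, and

$$\|\Delta\|\le\frac2k+\frac{2k^2}m=\frac4k.$$

It remains to prove (3.4). The operator $R_y$ has width at most two, so

$$CR_y-R_yC=\sum_{|b|\le2}\ \sum_n\bigl(\cos\varphi(n+b)-\cos\varphi(n)\bigr)J_{n+b}R_yJ_n.$$

For fixed $b$, the terms of the inner sum have orthogonal domains and orthogonal ranges. That sum therefore has norm at most $\frac{\pi|b|}{2k}\|y\|$. Hence

$$\|CR_y-R_yC\|\le\frac{3\pi}k\|y\|.$$

The map $X\mapsto(CX,SX)$ is an isometry. By (3.5),

$$\|CR_yC+\alpha S^2\|\le\max\{\|R_y\|,|\alpha|\}\le\|y\|.$$

Since $L_y=CR_yC+C(CR_y-R_yC)$ and $3\pi<10$, (3.4) follows. ∎

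Two standard facts complete the preparation.

**Lemma 3.4** *There is an absolute constant $c_0>0$ with the following property. Let $0<\tau\le1$ and $\eta=\frac14\exp(-c_0/\tau)$. For every orthogonal projection $\Pi$ of a Euclidean space, there is a $C^\infty$ function $\chi$ with values in $[0,1]$ such that*

$$\chi(x)=0\ \text{ if }\|\Pi x\|\le\eta\langle x\rangle,\qquad \chi(x)=1\ \text{ if }\|\Pi x\|\ge\tfrac14\langle x\rangle,$$

$$\|\Pi x\|\,\|\chi'(x)\|\le\tau,\qquad \|\Pi x\|^2\,\|\chi''(x)\|\le\tau.$$

**Proof** Fix a smooth $\psi:\mathbb R\to[0,1]$ that is zero on $(-\infty,-1]$ and one on $[0,\infty)$. Let $b\ge1$ bound $|\psi'|$ and $|\psi''|$. Where $\Pi x\neq0$, the function $g(x)=\log(4\|\Pi x\|/\langle x\rangle)$ satisfies

$$\|g'(x)\|\le2/\|\Pi x\|,\qquad \|g''(x)\|\le2/\|\Pi x\|^2.$$

Take $c_0=6b$ and $\chi=\psi(\tau g/c_0)$, extended by zero to $\ker\Pi$. The bounds follow from the chain rule. ∎

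**Lemma 3.5** *Let $A\succeq0$ be an $N\times N$ matrix with $\operatorname{tr}A\le a$, where $a>0$. If $e$ is uniformly distributed on the unit sphere, then*

$$\Pr(e^TAe\ge t)\le\sqrt2\exp\bigl(-Nt/(4a)\bigr).$$

**Proof** A coordinate $e_1$ of $e$ satisfies

$$\mathbb E\,e_1^{2j}=\frac{(2j-1)!!}{N(N+2)\cdots(N+2j-2)}\le\frac{(2j-1)!!}{N^j}.$$

Comparison with a Gaussian variable gives $\mathbb E\exp(Ne_1^2/4)\le\sqrt2$. After diagonalizing $A$, convexity gives $\mathbb E\exp(Ne^TAe/(4a))\le\sqrt2$. Now apply Markov's inequality. ∎

## 4 Local analysis

We first record what is required of a family of hard operators.

**Lemma 4.1** *Let $E_1=E_2=E$, let $F:E\to E$ be continuous, and let $\lambda\ge1$ and $\varrho,p>0$. Suppose that to each unit vector $e\in\mathbb R^N$ there correspond a $C^1$ operator $\Gamma_e$, an invertible linear operator $T_e$, and an open set $\Omega_e$, with $\{(e,x):x\in\Omega_e\}$ Borel, such that:*

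(B1) *$\Gamma_e$ has exactly one zero $x_e$, with $\|x_e\|\le\varrho$ and $\Gamma_e'(x_e)$ invertible, and it satisfies (1.3) on $E$ with constant $\lambda$;*

(B2) *on $\Omega_e$, we have $\Gamma_e=T_eF$ and $\|\Gamma_e'(x_e)^{-1}\Gamma_e\|>\frac1{10}$;*

(B3) *$\Pr(x\notin\Omega_e)\le p$ for each fixed $x$, when $e$ is uniformly distributed.*

*Assume that $lr\ge\lambda\varrho$. Then the operators*

$$G_e(x)=T_e^{-1}\Gamma_e\bigl(l(x-x_0)/\lambda\bigr)$$

*belong to $\mathcal G(l,r)$. Every method using at most $n$ evaluations returns a $\frac1{10}$-solution with probability at most $(n+1)p$ on one of them.*

**Proof** Condition (1.3) is unchanged when an operator is multiplied on the left by an invertible linear map. The change of variable turns the constant $\lambda$ into $l$ and places the zero within $\lambda\varrho/l\le r$ of $x_0$. Thus $G_e\in\mathcal G(l,r)$.

Run the method on $F(l(x-x_0)/\lambda)$, and then choose $e$ independently. By (B3), with probability at least $1-(n+1)p$, all the evaluation points and the returned point lie in $\Omega_e$ after the change of variable.

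On this event the method, with the same random choices, receives the same germs when run on $G_e$, since $\Omega_e$ is open. It therefore returns the same point $x$. By (B2),

$$\|M^{-1}G_e(x)\|>\lambda/(10l)\ge1/(10l).$$

By Fubini's theorem, there is a fixed $e$ for which the event has probability at least $1-(n+1)p$ over the random choices of the method. ∎

We now construct the family. Write $x=(u,X)\in\mathbb R^N\oplus V_+$, and define

$$\Phi(x)=\bigl(1,\ \mathcal D(1,u)X\bigr)\in\mathbb R\oplus V_-,\qquad F(x)=(u,\Phi(x)). \tag{4.1}$$

By Lemma 3.2(i), the domain and target of $F$ have the same dimension. We identify them by a fixed isometry. The operator $F$ is quadratic, has no zero, and does not depend on $e$.

Fix $e$. Let $X_h$ be the component of $X$ orthogonal to $\ker\mathcal N$, and put

$$\Pi x=(\langle u,e\rangle e,\ X_h),\qquad q(x)=\langle u,e\rangle S^2X.$$

Since $S^2X=S^2X_h$,

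$$\|q(x)\|\le\tfrac12\|\Pi x\|^2,\qquad \|q'(x)\|\le\|\Pi x\|. \tag{4.2}$$

Let $\chi$ and $\eta$ be given by Lemma 3.4 for this $\Pi$ and $\tau=1/k$.

Define $A_0:\mathbb R\oplus V_-\to V_+$ by $A_0(s,\xi)=P\xi$. The two spaces have equal dimension, so there is a polar decomposition $A_0=O|A_0|$ with $O$ orthogonal. Set

$$\mu=\frac1{2k^3},\qquad A=A_0+\mu O.$$

Then $A$ is invertible and $\|A^{-1}\|\le1/\mu$. Finally, define

$$\Gamma_e(x)=\bigl(u-e,\ A\Phi(x)+\chi(x)q(x)\bigr), \tag{4.3}$$

$$T_e(u,s,\xi)=\bigl(u-se,\ A(s,\xi)\bigr),\qquad \Omega_e=\{x:\|\Pi x\|<\eta\langle x\rangle\}.$$

The operator $\Gamma_e$ is $C^\infty$, the map $T_e$ is invertible, and $\Gamma_e=T_eF$ on $\Omega_e$.

**Lemma 4.2** *The operator (4.3) has the following properties.*

(i) *$\|\Gamma_e''(x)\|\le1+14/k$ for every $x$.*

(ii) *$\|\Gamma_e(x)\|>\frac18$ whenever $\|\Pi x\|\le\frac14\langle x\rangle$.*

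(iii) *It has exactly one zero $x_e$. Moreover, $\|x_e\|\le1+1/k$ and $\|\Gamma_e'(x_e)-I\|\le6/k$.*

**Proof** Let $g$ be the second component of $\Gamma_e$.

(i) The first component is affine. We split $g''(x)$ into three parts.

By (3.3), the part $A_0\Phi''+\chi(x)q''$ is the bilinear map

$$\bigl((y,X),(y',X')\bigr)\longmapsto H_yX'+H_{y'}X,\qquad H_y=L_y+\chi(x)\langle y,e\rangle S^2.$$

Its norm is at most $1+10/k$, by (3.4) and the inequality

$$\|y\|\|X'\|+\|y'\|\|X\|\le\|(y,X)\|\,\|(y',X')\|.$$

The part $\mu O\Phi''$ has norm at most $2k^2\mu=1/k$, by (3.2) and the same inequality.

The remaining terms have norm at most

$$2\|\chi'\|\|q'\|+\|\chi''\|\|q\|\le3/k,$$

by (4.2) and Lemma 3.4. Adding the three bounds proves (i).

(ii) Put $y=u-e$. By (3.3),

$$g(x)=(I-\Delta)X+\bigl(L_y+\langle y,e\rangle S^2\bigr)X-(1-\chi(x))q(x)+\mu O\Phi(x). \tag{4.4}$$

By (3.2), the last term has norm at most $\mu+(1+\|y\|)\|X\|/k$.

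Suppose that $\|\Pi x\|\le\frac14\langle x\rangle$. There is nothing to prove unless $\|y\|\le\frac18$. In that case

$$16\bigl((7/8)^2+\|X_h\|^2\bigr)\le1+(9/8)^2+\|X\|^2.$$

Thus $\|X\|\ge3$ and $\|X_h\|\le\|X\|/4$. In particular, $\|q(x)\|\le\frac9{32}\|X\|$. Since $k\ge30$, (4.4) gives

$$\|g(x)\|\ge\Bigl(1-\frac5k-\frac{1+11/k}8-\frac9{32}\Bigr)\|X\|-\mu>1.$$

(iii) Every zero has $u=e$ and, by (ii), $\chi=1$. By (4.4), its second component solves

$$(I-\Delta_1)X=-\mu O(1,0),\qquad\text{where }\Delta_1X=\Delta X-\mu O(0,\mathcal D_eX).$$

Here $\|\Delta_1\|\le5/k$. By Banach's perturbation lemma, this linear equation has exactly one solution $X^*$, and $\|X^*\|\le2\mu=k^{-3}$.

At $x_e=(e,X^*)$ we have $\|\Pi x_e\|\ge1>\frac14\langle x_e\rangle$. Hence $\chi=1$ near $x_e$, and $x_e$ is indeed a zero. At this point (4.4) gives

$$\partial_Xg=I-\Delta_1,\qquad \|\partial_ug\|\le(1+11/k)\|X^*\|\le1/k.$$

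Both estimates in (iii) follow. ∎

**Lemma 4.3** *For each fixed $x$ and uniformly distributed $e$,*

$$\Pr(x\notin\Omega_e)\le\sqrt2\exp\bigl(-\eta^2N/(4k^4)\bigr).$$

**Proof** The nonzero eigenvalues of $\mathcal N$ are at least one, so

$$\|\Pi x\|^2\le\langle u,e\rangle^2+\sum_{i=1}^m\bigl\langle X,(a_ea_e^T)^{(i)}X\bigr\rangle.$$

The right side is a positive semidefinite quadratic form in $e$. Its trace is obtained by summing over an orthonormal basis. All degrees are at most $k$, so the trace is at most

$$\|u\|^2+km\|X\|^2\le k^4\langle x\rangle^2.$$

Apply Lemma 3.5 with $t=\eta^2\langle x\rangle^2$. ∎

**Proof of Theorem 2.4**

*Item (i).* By translation, scaling and affine invariance, we may assume $x^*=0$, $l=1$ and $M=I$. Suppose that $\|x_n\|\le s_n<1$, and put $\bar G=\int_0^1G'(tx_n)\,dt$. Then

$$G(x_n)=\bar Gx_n,\qquad \|\bar G-I\|\le s_n/2,\qquad \|G'(x_n)-\bar G\|\le s_n/2.$$

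Hence $G'(x_n)=\bar G(I+H)$ with $\|H\|\le\theta_n<1$. In particular, $G'(x_n)$ is invertible.

Let $z=G'(x_n)^{-1}G(x_n)$. Then $x_n=z+Hz$ and $x_{n+1}=\theta_n^2z+Hz$, so

$$\|x_{n+1}\|^2-\theta_n^2\|x_n\|^2=(1-\theta_n^2)\bigl(\|Hz\|^2-\theta_n^2\|z\|^2\bigr)\le0.$$

Thus $\|x_{n+1}\|\le s_{n+1}\le s_n^2$, and (i) follows by induction.

*Item (ii).* Take

$$k=\lceil30/\delta\rceil,\qquad N=\lfloor d^{1/(3k^4)}\rfloor.$$

Here $k\le31/\delta$ and $\eta=\frac14\exp(-c_0k)$. If $c_1$ is a large enough absolute constant, the hypothesis on $d$ ensures that

$$N\ge(8k^4/\eta^2)^2,\qquad N\ge d^{1/(6k^4)}. \tag{4.5}$$

Since $\dim Y\le2(N+1)^k\le N^{2k}$,

$$N+\dim V_+\le N+N^{2k^4}\le N^{3k^4}\le d.$$

Extend $F$, $\Gamma_e$ and $T_e$ by the identity on the remaining coordinates, and let $\Omega_e$ impose no restriction on those coordinates. The estimates above remain valid.

By Lemma 4.2, (B1) holds with

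$$\lambda=\frac{1+14/k}{1-6/k},\qquad \varrho=1+\frac1k,\qquad \lambda\varrho\le1+\frac{27}k\le1+\delta.$$

On $\Omega_e$ we have

$$\|\Gamma_e'(x_e)^{-1}\Gamma_e\|>\frac1{8(1+6/k)}>\frac1{10},$$

which gives (B2). Lemma 4.3 and (4.5) give (B3) with $p=\sqrt2\exp(-2\sqrt N)$. The Borel condition holds because $\mathcal N$ depends continuously on $e$ and has integer spectrum, so that $\Pi$ is continuous in $e$.

By Lemma 4.1, a method using at most $\exp(\sqrt N)$ evaluations succeeds with probability at most $3\exp(-\sqrt N)$ on some $G_e$. By (4.5),

$$\sqrt N\ge d^{c_2\delta^4},\qquad c_2=\frac1{12\cdot31^4}.$$

Finally, $\|T_e\|\le3$ and $\|T_e^{-1}\|\le1+2/\mu=1+4k^3$. Since $M=(l/\lambda)T_e^{-1}\Gamma_e'(x_e)$, its condition number is at most $c_1\delta^{-3}$, after enlarging $c_1$ if necessary.

*Item (iii).* Here a single variable can replace $V_+$. Define

$$f(a,t)=\begin{cases}0,&a\le0,\\ at/\sqrt2-t|t|/4,&a>0,\ |t|\le\sqrt2a,\\ \operatorname{sign}(t)\,a^2/2,&a>0,\ |t|>\sqrt2a.\end{cases}$$

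The values and gradients agree along the boundaries of the pieces. Away from finitely many lines, the Hessian is one of

$$0,\qquad\begin{pmatrix}0&1/\sqrt2\\1/\sqrt2&\mp1/2\end{pmatrix},\qquad\begin{pmatrix}\pm1&0\\0&0\end{pmatrix},$$

each of norm at most one. Therefore $f'$ is $1$-Lipschitz, $|f|\le a^2/2$, and $\|f'\|\le|a|$. Also $f(\sqrt2,0)=0$ and $f'(\sqrt2,0)=(0,1)$.

Let $N=d-1$ and $0<\tau\le\frac1{10}$. Take $\chi$ and $\eta$ from Lemma 3.4 on $\mathbb R^N$, with $\Pi=ee^T$. Put

$$F(u,t)=(u,1),\qquad \Gamma_e(u,t)=\bigl(u-\sqrt2e,\ \tau+\chi(u)f(\langle u,e\rangle,t)\bigr),$$

$$T_e(u,s)=(u-\sqrt2se,\ \tau s),\qquad \Omega_e=\{(u,t):|\langle u,e\rangle|<\eta\langle u\rangle\}.$$

The derivative $\Gamma_e'$ is locally Lipschitz. The product rule, applied almost everywhere, shows that its global Lipschitz constant is at most $1+3\tau$.

A zero must have $u=\sqrt2e$, and $\chi=1$ near this point. The equation $f(\sqrt2,t)=-\tau$ has exactly one solution, and it satisfies $|t|\le2\tau$. Thus the zero $x_e$ is unique, and $\|\Gamma_e'(x_e)-I\|\le2\tau$. Condition (B1) holds with

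$$\lambda=\frac{1+3\tau}{1-2\tau},\qquad \varrho=\sqrt2+2\tau.$$

Choose $\tau$ so small that $\lambda\varrho\le lr$.

On $\Omega_e$ we have $\Gamma_e=T_eF$. We also have $\|u-\sqrt2e\|>\frac12$ there, since otherwise $\langle u,e\rangle>\frac14\langle u\rangle$. This gives (B2). Lemma 3.5 gives (B3) with $p=\sqrt2\exp(-\eta^2N/4)$. Lemma 4.1 now proves (iii), with $c=\eta^2/16$. ∎

## 5 Special cases and examples

**Example 5.1 (Majorant conditions)** Let $h_0,h,h_1$ be functions of the kind used in [1] as center, restricted and full majorants. Their derivatives are convex. Suppose that

$$l_*=\min\{h_0''(0),h''(0),h_1''(0)\}>0.$$

Each of the three functions $g$ then satisfies

$$g'(s)-g'(\theta s)\ge l_*(1-\theta)s,\qquad 0\le\theta\le1.$$

Hence every operator in $\mathcal G(l_*,r)$ satisfies all three majorant conditions, with $M=G'(x^*)$, on the balls where they are imposed. By Theorem 2.4(ii), no method can attain a fixed radius above $1/l_*$ under these conditions at a cost polynomial in $d$.

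If all three functions equal $ls^2/2-s$, the radius in [1] is $2/(3l)$. The proof of Theorem 2.4(i) uses (1.3) only along rays from $x^*$, within distance $1/l$. Thus in Hilbert spaces this radius can be enlarged by every factor below $3/2$ at a cost independent of the dimension, and by no factor above $3/2$ at polynomial cost.

**Example 5.2 (A vanishing excess)** Take $\delta=(\log d)^{-1/6}$. For large $d$, Theorem 2.4(ii) gives the lower bound

$$\exp\bigl(\exp(c_2(\log d)^{1/3})\bigr),$$

which exceeds every polynomial in $d$. The barrier is therefore present even at radii that tend to $1/l$.

**Example 5.3 (Infinite dimension)** Let $E_1=E_2$ be an infinite-dimensional Hilbert space, and let $lr>1$. In the proof of Theorem 2.4(ii) we may keep $k$ fixed and take $N$ arbitrarily large. Hence no method with a finite bound on its number of evaluations finds a $\frac1{10}$-solution with probability bounded away from zero throughout $\mathcal G(l,r)$.

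**Example 5.4 (The order in item (iii))** In $\mathbb R^d$, the ball of radius $r$ about $x_0$ is covered by at most $(1+4lr)^d$ balls of radius $1/(2l)$. Run (2.1) in parallel from all their centers, with $s_0=\frac12$, and discard any run that meets a singular derivative. Accept an iterate $x$ if

$$\|x-x_0\|\le r+\frac1l,\qquad \|G'(x)^{-1}G(x)\|\le\frac{\varepsilon}{2l(1+lr)}.$$

Such a point satisfies $\|M^{-1}G'(x)\|\le2(1+lr)$, so it is an $\varepsilon$-solution. By Theorem 2.4(i), some run is accepted within a number of steps depending only on $lr$ and $\varepsilon$. Thus, for fixed $lr>\sqrt2$ and $0<\varepsilon\le\frac1{10}$, the worst-case number of evaluations is $\exp(\Theta(d))$.

## 6 Conclusion

Under the affine invariant Lipschitz condition in real Hilbert spaces, the convergence domain can be extended cheaply to every radius below $1/l$, and only at superpolynomial cost to any larger fixed radius. Uniqueness of the solution, validity of the condition on the whole space, higher derivatives and randomization do not move this threshold.

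Two questions remain open here. For $1<lr\le\sqrt2$, our lower bound is a stretched exponential and our upper bound is exponential, so the exact order is undetermined. Also, the construction does not give the threshold for the smaller class in which $\|M^{-1}\|$ and the Lipschitz constant of $G'$ are bounded separately.
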